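# A short proof of consistency in the data kernel perspective space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data kernel perspective space represents generative models by a raw stress embedding of their mean responses to a set of queries. Acharyya, Trosset, Priebe and Helm stated that this representation is estimated consistently as the numbers of replicates, queries and models grow. We give a short, self-contained proof, based on the triangle inequality and one exchange argument. It replaces the theory of continuous multidimensional scaling used in the original proof, including a compactness step that is invalid. The original statements leave the treatment of ties and two uniformity conditions implicit. We make these explicit and show by example that the statements fail without them.

## 1 Introduction

A collection of generative models can be compared by posing the same queries to each, averaging the embedded responses, and applying multidimensional scaling to the distances between the averages. The resulting points are called *perspectives* [1]. Acharyya, Trosset, Priebe and Helm [2] state that estimated perspectives are consistent, both for a fixed set of models (their Theorems 1 and 3) and for a growing one (their Theorem 5).

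Their argument shows that the dissimilarities converge and then appeals to Trosset and Priebe [3], where the difficulty lies. That paper uses the theory of point-to-set maps, a theorem on critical points of stress, a diameter bound obtained by planar Taylor expansion, and Tychonoff's theorem. The last is used to extract a pointwise convergent subsequence, which it does not provide (Remark 1). We know of no other proof. The later concentration bounds in [4] concern classical scaling, a different estimator.

The work closest to our method is that of Murray and Pickarski [5]. They relax embedding functions to probability measures, and use localized perturbations to show that an optimal measure solves a pointwise "marginal problem". By a further argument they show, for a class of costs, that it is induced by a function. Clark, Needham and Weighill [6] prove the latter fact for finite spaces. Our Lemma 3 takes the relaxation and the localization from [5]. It obtains both facts from a single exchange, together with the pointwise uniqueness that makes the estimates converge.

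Three other ingredients are borrowed. Our bound on stress minimizers comes from Guttman's stationarity equation [7]. The comparison of sample and population embeddings through a coupling follows García Trillos and Slepčev [8]. The variance calculation in Lemma 1 is that of [2].

Sections 2 and 3 fix the notation and the setting. Section 4 states the results, Section 5 tests their hypotheses, and Section 6 concludes. The proofs are in Appendix A.

**Contribution.** We prove consistency in all three regimes of [2], including the existence of the limiting embedding, without invoking any theorem about multidimensional scaling. When the limit is unique, we obtain convergence of the whole sequence.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\to^P$ for convergence in probability. We use four textbook facts about a compact metric space (see, for example, [9]):

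- Its probability measures are weakly sequentially compact.
- Empirical measures of an i.i.d. sequence converge weakly, almost surely.
- Weakly convergent laws can be realized by almost surely convergent random variables (Skorokhod).
- Continuous functions are dense in $L^2$ of any Borel probability measure.

### 2.2 Multidimensional scaling by raw stress embedding

**Finite sample size.** Let $A$ be a symmetric nonnegative $n\times n$ matrix with zero diagonal. For $z=(z_1,\dots,z_n)\in(\mathbb R^d)^n$, put
$$\tau_A(z)=\Big(\frac1{n^2}\sum_{i,i'}\big(\|z_i-z_{i'}\|-A_{ii'}\big)^2\Big)^{1/2}.$$
Its set of minimizers is $\mathrm{MDS}(A)$. This set is nonempty, since $\tau_A$ is continuous, translation invariant, and coercive on *centred* configurations, those with $\sum_i z_i=0$.

**Infinite sample size.** Let $\mathcal P$ be a probability measure on a compact set $\mathcal M\subset\mathbb R^q$. Following [3], the stress of a Borel function $h:\mathcal M\to\mathbb R^d$ is
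$$\sigma(h)=\iint\big(\|h(x)-h(x')\|-\|x-x'\|\big)^2\,\mathcal P(dx)\mathcal P(dx').$$
A minimizer is denoted by $\mathrm{mds}$. We call it *unique* if any two minimizers agree almost everywhere after a rigid motion, reflections included.

**Remark 1.** Lemma 3 of [3] asserts that bounded sequences of Euclidean pseudometrics have pointwise convergent subsequences. Let $b_k(x)$ be the $k$-th binary digit of $x\in[0,1]$. The pseudometrics $|b_k(x)-b_k(x')|$ are at mutual distance $1/2$ in $L^1([0,1]^2)$, so by bounded convergence no subsequence converges pointwise. Boundedness alone therefore does not give compactness, and we will use optimality to obtain it.

## 3 Description of the setting

Each of $n$ models answers each of $m$ queries $r$ times. Given the models, the embedded answers of model $i$ to query $j$ are i.i.d. vectors in $\mathbb R^s$, whose covariance matrix has trace $\gamma_{ij}$. Their sample mean and their expectation are the $j$-th rows of $\bar X_i$ and $\mu_i$, respectively. Set
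$$D_{ii'}=\tfrac1m\|\bar X_i-\bar X_{i'}\|_F,\qquad \Delta_{ii'}=\tfrac1m\|\mu_i-\mu_{i'}\|_F .$$
The estimator $\widehat\psi$ is any measurable choice from $\mathrm{MDS}(D)$. We centre it, which changes no distance.

All limits are taken as $r\to\infty$, with $m=m(r)$ and $n=n(r)$. The hypotheses of [2] are the following, understood almost surely if the models are random.

**Assumption 1.** There are points $\phi_i$ in a compact set $\mathcal M\subset\mathbb R^q$ such that $\Delta_{ii'}\to\Delta^{\infty}_{ii'}:=\|\phi_i-\phi_{i'}\|$ for each fixed pair $(i,i')$.

**Assumption 2.** For each fixed $i$, $\frac1{mr}\sum_{j=1}^m\gamma_{ij}\to0$.

If $n$ and $m$ are both fixed, these hold automatically, with $\phi_i=\mu_i/m$ regarded as a vector.

## 4 Consistency of estimated model embeddings

Let $K=\operatorname{diam}\mathcal M$. We measure the error in row $i$ of $D$, and in all of $D$, by
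$$\rho_i=\Big(\frac1n\sum_{l=1}^n(D_{il}-\Delta^\infty_{il})^2\Big)^{1/2},\qquad \rho=\Big(\frac1n\sum_{i=1}^n\rho_i^2\Big)^{1/2}.$$

**Lemma 1.** *Under Assumptions 1 and 2, $D_{ii'}-\Delta^\infty_{ii'}\to^P0$ for each fixed pair.*

**Lemma 2.** *For every $i\in[n]$ and every configuration $z$,*
$$\|\widehat\psi_i\|\le\frac1n\sum_lD_{il}\le K+\rho_i, \tag{1}$$
$$\tau_{\Delta^\infty}(\widehat\psi)\le\tau_{\Delta^\infty}(z)+2\rho. \tag{2}$$

### 4.1 Fixed set of models and fixed or growing set of queries

**Theorem 1.** *Let $n$ be fixed and let Assumptions 1 and 2 hold. Then*
$$\min_{\psi\in\mathrm{MDS}(\Delta^\infty)}\|\widehat\psi-\psi\|_F\to^P0.$$
*With probability one there are a subsequence $(r_u)$ and a configuration $\psi\in\mathrm{MDS}(\Delta^\infty)$ such that*
$$\|\widehat\psi_i^{(r_u)}-\widehat\psi_{i'}^{(r_u)}\|\to\|\psi_i-\psi_{i'}\|\quad\text{for all }i,i'.$$
*If all members of $\mathrm{MDS}(\Delta^\infty)$ have the same pairwise distances, this convergence holds in probability along the whole sequence.*

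This gives Theorems 1 and 3 and Corollary 1 of [2]. When there are ties, the subsequence must be allowed to depend on the data (Example 1). Convergence to the set of minimizers is the customary form of Wald's consistency argument, and we claim no novelty for that formulation.

### 4.2 Growing set of models and growing set of queries

Now let $n\to\infty$ and let the $\phi_i$ be i.i.d. with law $\mathcal P$. Write $\mathcal P_n$ for the empirical measure of $\phi_1,\dots,\phi_n$.

Let $B\subset\mathbb R^d$ be the closed ball of radius $K$ about the origin. For a probability measure $\pi$ on $\mathcal M\times B$, define
$$c(x,y;x',y')=\big(\|y-y'\|-\|x-x'\|\big)^2,$$
$$J_\pi(x,y)=\int c(x,y;x',y')\,\pi(dx',dy'),\qquad S(\pi)=\int J_\pi\,d\pi .$$
Thus $J_\pi(x,y)$ is the cost of placing $x$ at $y$ when everything else is placed according to $\pi$. Call $\pi$ a *plan* if its first marginal is $\mathcal P$, and *optimal* if it minimizes $S$ among plans. A Borel function $h:\mathcal M\to B$ gives a plan $\pi_h$, the law of $(X,h(X))$ for $X\sim\mathcal P$, and $S(\pi_h)=\sigma(h)$.

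**Lemma 3.** *Optimal plans exist. Each has the form $\pi=\pi_h$, where $h(x)$ minimizes $J_\pi(x,\cdot)$ on $B$ for every $x$. The set $G_h$ of points $x$ at which $h(x)$ is the only minimizer has full $\mathcal P$-measure.*

So almost every point has exactly one best position, and the estimates can accumulate nowhere else. To state this, let $y_i$ be the point of $B$ nearest to $\widehat\psi_i$. By (1),
$$\|y_i-\widehat\psi_i\|\le\rho_i. \tag{3}$$

**Lemma 4.** *Fix an outcome and a sequence of values of $r$ along which $\mathcal P_n\to\mathcal P$ weakly and $\rho\to0$. There are a subsequence and a function $h$ as in Lemma 3 such that $h$ minimizes $\sigma$, $\int h\,d\mathcal P=0$, and, along the subsequence, for any indices $i_r\in[n]$,*
$$\phi_{i_r}\to x\in G_h\ \text{ and }\ \rho_{i_r}\to0\quad\Longrightarrow\quad y_{i_r}\to h(x). \tag{4}$$

The conclusion of Theorem 5 of [2], strengthened by absolute values, is that along a subsequence
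$$\iint\Big|\|\widehat\psi_1-\widehat\psi_2\|-\|\mathrm{mds}(\phi_1)-\mathrm{mds}(\phi_2)\|\Big|^p\,\mathcal P(d\phi_1)\mathcal P(d\phi_2)\to^P0. \tag{5}$$
The integral is a conditional expectation, given whatever is held fixed as $\phi_1,\phi_2$ vary. Our results hold for any such conditioning.

When $\mathrm{mds}$ is unique, as its definition in [2] presumes, we prove (5) as it stands. Otherwise the labels 1 and 2 must stand for two typical models (Example 2), which we formalize as follows. With the data fixed, a *matching* is a random point $X\sim\mathcal P$ together with random indices $I_r$, uniform on $[n]$, such that $\phi_{I_r}\to X$ almost surely. Matchings exist whenever $\mathcal P_n\to\mathcal P$, by Skorokhod's theorem. If $\kappa_r$ is the law of $(X,I_r)$, then (5) becomes
$$\iint\Big|\|\widehat\psi_i-\widehat\psi_{i'}\|-\|\mathrm{mds}(x)-\mathrm{mds}(x')\|\Big|^p\,\kappa_r(dx,di)\,\kappa_r(dx',di')\to0. \tag{6}$$
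Here $(x,x')$ has law $\mathcal P\otimes\mathcal P$, and all models have equal weight.

**Theorem 2.** *Suppose that $\rho\to^P0$. Then $\sigma$ has a minimizer, and the following hold for $p\ge1$.*

*(a) If $\frac1n\sum_i\rho_i^p\to^P0$, then with probability one there are a subsequence and a minimizer $\mathrm{mds}$ for which (6) holds for every matching. If the condition holds for all $p$, one subsequence and one minimizer serve for all $p$.*

*(b) If $\mathrm{mds}$ is unique and $\iint(\rho_1+\rho_2)^p\,\mathcal P(d\phi_1)\mathcal P(d\phi_2)\to^P0$, then (5) holds along the whole sequence.*

It remains to pass from the entrywise convergence in Lemma 1 to convergence of the row errors.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let the entries of $D$ be bounded by a constant, and suppose that one of the following holds.*

1. *For each $r$, the errors $D_{ii'}-\Delta^\infty_{ii'}$ with $i\ne i'$ have a common law. This is so when the models, with their vectors and responses, are i.i.d.*
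2. *The limits in Assumptions 1 and 2 hold uniformly over $i,i'\le n$, at a nonrandom rate.*
3. *$n\le N(r)$, for a certain sequence $N(r)\to\infty$ determined by the law of the data.*

*Then, with probability one, there are a subsequence and a minimizer for which (6) holds for all $p\ge1$. If $\mathrm{mds}$ is unique, (5) holds along the whole sequence for all $p\ge1$.*

*Without the bound on $D$, both conclusions hold for $p\le2$ in case 2, and the first holds for all $p$ in case 3.*

This is Theorem 5 of [2] with its implicit conditions supplied. That theorem rests on Theorem 3 of [3], which concerns uniformly bounded dissimilarity functions evaluated at i.i.d. points, a setting covered by case 1. Cases 1 and 2 allow $n$ to grow arbitrarily fast.

## 5 Examples

These examples are not used in the proofs. They show that the qualifications above cannot simply be dropped, and each satisfies Assumptions 1 and 2.

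Take $d=1$ and $m=r$. Unless stated otherwise, responses are noiseless and row $j$ of $\mu_i$ is $\sqrt{2j-1}\,\phi_i$, so that $\Delta=\Delta^\infty$. In each example the $\phi_i$ lie on a smooth closed curve, so the manifold hypothesis of [2] also holds.

**Example 1 (the subsequence depends on the data).** Let $n=3$, and let $\phi_1,\phi_2,\phi_3$ form a unit equilateral triangle. The optimal configurations have gaps $2/3,2/3$, with any of the three points in the middle. Add standard Gaussian response noise, drawn afresh for each $r$, and break ties symmetrically and independently. By Theorem 1 and symmetry, each of the three distance patterns is approached with probability tending to $1/3$. Independent variables can converge in probability only to a constant, so the distances converge in probability along no nonrandom subsequence.

**Example 2 (display (5) can fail under ties).** Let $\mathcal P$ be uniform on the same three points. By (1) and Lemma 3 applied to $\mathcal P_n$, the least sample stress is attained with each cluster at a single position. Let $w_{ab}>0$ be the product of the sizes of clusters $a$ and $b$.

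With cluster $b$ in the middle, the residuals satisfy $\epsilon_{ac}-\epsilon_{ab}-\epsilon_{bc}=1$. The least value of $\sum w\epsilon^2$ is then $1/\sum w^{-1}$, attained at $|\epsilon|=w^{-1}/\sum w^{-1}$. This value does not depend on $b$, so $\widehat\psi$ may always put the cluster of model 1 in the middle. Then $|\widehat\psi_1-\widehat\psi_2|\to2/3$ whenever $\phi_1\ne\phi_2$. Every $\mathrm{mds}$ puts one pair of vertices at distance $4/3$, so the integral in (5) with $p=2$ tends to $8/81$.

**Example 3 (entrywise convergence is not enough).** Let $\phi_i=(t_i,1)$ with $t_i$ uniform on $[0,1]$, so that $\mathrm{mds}(t,1)=t$ is unique. Replace the rows $j<i$ of $\mu_i$ by zero, and take $n=r^2$. The entries of $D$ are at most 3, and $\mu_i=0$ for $i>r$. By (1), $|\widehat\psi_i|\le3/r$ for all $i>r$, so (6) fails.

For fixed $i$, the point $\widehat\psi_i\in[-3,3]$ minimizes $\frac1n\sum_l(|z-\widehat\psi_l|-D_{il})^2$, which tends to $(|z|-\|\phi_i\|)^2$ uniformly on $[-3,3]$. Hence $|\widehat\psi_1-\widehat\psi_2|$ accumulates only at $\big|\|\phi_1\|\pm\|\phi_2\|\big|$. Both values differ from $\|\phi_1-\phi_2\|$ when $t_1\neq t_2$. By Fatou's lemma, (5) fails along every subsequence.

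**Example 4 (integrability is needed).** With the same $\phi_i$, change only the first row of $\mu_1$, to $\phi_1/t_1$. Then $D_{12}\ge(1/t_1-1)/m$. Placing model 1 at $D_{12}$ and all others at $0$ leaves every residual at most 1 in absolute value. Optimality therefore gives $|\widehat\psi_1-\widehat\psi_2|\ge D_{12}-n$. The integral in (5) is infinite for every $r$, however slowly $n$ grows.

## 6 Discussion

The growing case rests on Lemma 3. Moving a small group of nearby points together to an equally good position costs nothing against the existing configuration, and the quadratic correction to the stress is strictly negative. Optimality thus excludes ties at almost every point. Weak compactness of measures then yields convergence of the estimates themselves.

No manifold structure is used. The proofs also apply unchanged if $D$ and $\Delta$ are normalized by $1/\sqrt m$. This matters for bounded response embeddings, where the factor $1/m$ forces $\Delta^\infty=0$ as $m\to\infty$. Like [2], we treat global minimizers only and obtain no rate of convergence.

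## A Proofs of lemmas and theorems

### A.1 Fixed set of models and fixed or growing set of queries

**Proof of Lemma 1.** Put $e_i=\frac1m\|\bar X_i-\mu_i\|_F$. The triangle inequality and the variance of a sample mean give
$$|D_{ii'}-\Delta_{ii'}|\le e_i+e_{i'},\qquad \mathbb E[e_i^2\mid\text{models}]=\frac1{m^2r}\sum_j\gamma_{ij}. \tag{7}$$
Apply Markov's inequality and the two assumptions. ∎

**Proof of Lemma 2.** The point $\widehat\psi_i$ minimizes
$$R_i(v)=\Big(\frac1n\sum_l\big(\|v-\widehat\psi_l\|-D_{il}\big)^2\Big)^{1/2},\qquad v\in\mathbb R^d.$$
Indeed, it minimizes the sum over $l\ne i$ by optimality of $\widehat\psi$, and it makes the term $l=i$ vanish. Since $\widehat\psi$ is centred,
$$R_i(v)^2=\|v\|^2-\frac2n\sum_lD_{il}\|v-\widehat\psi_l\|+\text{const}.$$
Moving $v$ from $\widehat\psi_i$ toward the origin decreases the first term at initial rate $2\|\widehat\psi_i\|$, and changes the second at rate at most $\frac2n\sum_lD_{il}$. This proves the first inequality in (1). The second follows from Cauchy–Schwarz.

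By the triangle inequality, $|\tau_D-\tau_{\Delta^\infty}|\le\rho$ everywhere. As $\widehat\psi$ minimizes $\tau_D$, (2) follows. ∎

**Proof of Theorem 1.** By Lemma 1, $\rho\to^P0$. So every subsequence has a further subsequence along which $\rho\to0$ almost surely. Along it, $\widehat\psi$ is bounded by (1), and all its accumulation points lie in $\mathrm{MDS}(\Delta^\infty)$ by (2). All three assertions follow. ∎

### A.2 Growing set of models and growing set of queries

The functions $J_\pi$ share a Lipschitz constant on the compact set $\mathcal M\times B$. Hence weak convergence $\pi_r\to\pi$ implies that $J_{\pi_r}\to J_\pi$ uniformly and that $S(\pi_r)\to S(\pi)$.

**Proof of Lemma 3.** The plans form a weakly compact set, so an optimal plan exists. Let $\pi$ be one, and let $h$ be *any* Borel function such that $h(x)$ minimizes $J_\pi(x,\cdot)$ on $B$ for each $x$. Take $(X,Y)\sim\pi$. We claim that $Y=h(X)$ almost surely.

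If not, the support of the law of $T=(X,Y,h(X))$ contains a point $t_0=(x_0,y_0,z_0)$ with $y_0\ne z_0$. For $t=(x,y,z)$ and $t'=(x',y',z')$, put
$$k(t,t')=c(x,z;x',z')-c(x,z;x',y')-c(x,y;x',z')+c(x,y;x',y').$$
This function is continuous and $k(t_0,t_0)=-2\|y_0-z_0\|^2<0$. So $k<0$ on $U\times U$ for some open neighbourhood $U$ of $t_0$, and $\mathbb P(T\in U)>0$.

Replace $Y$ by $h(X)$ on the event $\{T\in U\}$. This gives another plan $\pi'$. With $T'$ an independent copy of $T$, expanding the quadratic form $S$ gives
$$S(\pi')-S(\pi)=2\,\mathbb E\big[\big(J_\pi(X,h(X))-J_\pi(X,Y)\big)1_{T\in U}\big]+\mathbb E\big[k(T,T')\,1_{T,T'\in U}\big].$$
The first term is nonpositive and the second is negative. This contradicts optimality and proves the claim.

Apply the claim to the lexicographically first and last minimizers of $J_\pi(x,\cdot)$. Evaluated at $X$, both equal $Y$ almost surely. So $\pi=\pi_h$, and the minimizer is unique for almost every $x$.

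These two selections are Borel. The coordinates of the first are given successively by
$$h_a(x)=\lim_{L\to\infty}\inf_z\Big\{z_a+L\Big(J_\pi(x,z)-\min_BJ_\pi(x,\cdot)+\sum_{b<a}|z_b-h_b(x)|\Big)\Big\},$$
where $z$ ranges over a countable dense subset of $B$. The last is treated symmetrically. ∎

**Proof of Lemma 4.** Pass to a subsequence along which $\pi_r=\frac1n\sum_i\delta_{(\phi_i,y_i)}$ converges weakly. The limit $\pi$ is a plan.

*The limit is optimal.* For continuous $\theta:\mathcal M\to\mathbb R^d$, (3) and (2) give
$$\sqrt{S(\pi_r)}=\tau_{\Delta^\infty}(y)\le\tau_{\Delta^\infty}(\widehat\psi)+2\rho\le\tau_{\Delta^\infty}\big(\theta(\phi_1),\dots,\theta(\phi_n)\big)+4\rho.$$
In the limit, $S(\pi)\le\sigma(\theta)$. This extends to every Borel $\theta$ by density: a function of finite stress lies in $L^2(\mathcal P)$ by Fubini's theorem, and $\sqrt\sigma$ is 2-Lipschitz on that space.

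By Lemma 3, the least value of $S$ over plans is a value of $\sigma$. Therefore
$$S(\pi)\le\inf\sigma\le\min_{\text{plans}}S\le S(\pi).$$
So $\pi$ is optimal, $\pi=\pi_h$ as in Lemma 3, and $h$ minimizes $\sigma$. By (3), $\int h\,d\mathcal P=\lim\frac1n\sum_iy_i=0$.

*The positions converge.* Let $x$ and $i=i_r$ be as in (4), and put $\varepsilon=\rho+\rho_i+\|\phi_i-x\|$, which tends to zero. By (3) and the triangle inequality,
$$\big|R_i(v)-\sqrt{J_{\pi_r}(x,v)}\big|\le\varepsilon\qquad(v\in B).$$
The function $R_i$ is 1-Lipschitz and is minimized at $\widehat\psi_i$. Hence, for every $v\in B$,
$$\sqrt{J_{\pi_r}(x,y_i)}\le R_i(\widehat\psi_i)+2\varepsilon\le R_i(v)+2\varepsilon\le\sqrt{J_{\pi_r}(x,v)}+3\varepsilon.$$
Since $J_{\pi_r}\to J_\pi$ uniformly, every accumulation point of $(y_{i_r})$ minimizes $J_\pi(x,\cdot)$ on $B$. As $x\in G_h$, it equals $h(x)$. ∎

**Proof of Theorem 2.** We work on the almost sure event that $\mathcal P_n\to\mathcal P$. Along some subsequence $\rho\to0$ almost surely, so Lemma 4 provides a minimizer of $\sigma$.

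(a) Choose a nonrandom subsequence along which, almost surely, $\sum_r\rho^2<\infty$ and $\frac1n\sum_i\rho_i^p\to0$. If the hypothesis holds for all $p$, a diagonal choice handles all integers $p$ at once, and hence all $p$. Fix such an outcome, pass to the subsequence of Lemma 4, and set $\mathrm{mds}=h$.

Let $\mathbb E'$ denote expectation over a matching. Since $\mathbb E'\sum_r\rho_{I_r}^2=\sum_r\rho^2<\infty$, we have $\rho_{I_r}\to0$ almost surely. By (4), $y_{I_r}\to h(X)$ almost surely, and so in $L^p$ by boundedness. By (3),
$$\mathbb E'\|\widehat\psi_{I_r}-y_{I_r}\|^p\le\frac1n\sum_i\rho_i^p\to0.$$
Thus $\widehat\psi_{I_r}\to h(X)$ in $L^p$, and the triangle inequality gives (6).

(b) Fix one nonrandom function $h_0$ produced by Lemma 4. We may take $\mathrm{mds}=h_0$. Any other such function $h$ is also a centred minimizer, so $h=Wh_0$ almost everywhere for an orthogonal matrix $W$. Then $J_{\pi_h}(x,Wv)=J_{\pi_{h_0}}(x,v)$ for all $x$ and $v$. So $G_h=G_{h_0}$, and $h=Wh_0$ at every point of this set. Almost surely, it contains $\phi_1$ and $\phi_2$.

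The hypothesis and the conditional Markov inequality give $\rho_1+\rho_2\to^P0$. So every subsequence has a further one along which $\rho,\rho_1,\rho_2\to0$ almost surely. Along it, Lemma 4 with $i_r=1$ and $i_r=2$ shows that zero is the only accumulation point of
$$Z_r=\Big|\|y_1-y_2\|-\|h_0(\phi_1)-h_0(\phi_2)\|\Big|\le2K.$$
Hence $Z_r\to^P0$ along the whole sequence, and $\mathbb EZ_r^p\to0$.

By (3), the integrand in (5) is at most $2^{p-1}\big(Z_r^p+(\rho_1+\rho_2)^p\big)$. The integral of the first term tends to zero in probability by Markov's inequality, and that of the second does so by hypothesis. ∎

**Proof of Theorem 3.** In cases 1 and 2,
$$\max_{i,i'\le n}\mathbb E(D_{ii'}-\Delta^\infty_{ii'})^2\to0.$$
In case 1 this follows from Lemma 1 and bounded convergence. In case 2 it follows from (7), without any bound on $D$. Thus $\max_i\mathbb E\rho_i^p\to0$ for $p\le2$, and for all $p$ when $D$ is bounded. Markov's inequality gives the hypotheses of Theorem 2.

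For case 3, use Lemma 1 to choose $r_1<r_2<\cdots$ such that
$$\mathbb P\Big(\max_{i,i'\le k}|D_{ii'}-\Delta^\infty_{ii'}|>1/k\Big)\le1/k\qquad\text{for all }r\ge r_k.$$
Set $N(r)=\max\{k:r_k\le r\}$ for $r\ge r_1$. If $n\le N(r)$, then $\max_i\rho_i\to^P0$. This gives the hypothesis of Theorem 2(a) for all $p$. When $D$ is bounded, it also gives that of Theorem 2(b). ∎
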